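\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Joint Coding of Random Projections and\\ Near-Optimal Fisher Information at Every Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Similarities between high-dimensional vectors are often estimated from $k$ random projections stored with a few bits each. Li, Mitzenmacher and Shrivastava computed the Fisher information of a 2-bit scheme that thresholds each projection. We ask how much Fisher information \emph{any} code can keep from the same projections in the same number of bits.

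\medskip\noindent
We prove an upper bound for all codes, all $k$ and all similarities $\rho\in[0,1)$. At 2 bits per projection, codes designed for a target similarity come within a factor $1.06$ of this bound at the target, as $k\to\infty$. They beat every 2-bit threshold scheme there, whatever the target. Their gain over the 1-bit estimator is about $9$ at $\rho=0.9$ and is unbounded as $\rho\to1$.

\medskip\noindent
Among codes that are optimal at $\rho=0$, we find the best asymptotic Fisher information exactly, at every $\rho$. Its reciprocal per projection is $\frac{(1-\rho^2)^2}{1+\rho^2}+2s(1-\rho^2)+s^2$, where $s=1/(4^b-1)$ for $b$ bits per projection. One sequence of codes attains the whole curve.
\end{abstract}

\section{Introduction}

A search system that cannot keep its data in memory keeps a short code for each data point and ranks candidates by similarities estimated from these codes. Two costs limit the accuracy: the number of random projections computed, and the number of bits stored.

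Li, Mitzenmacher and Shrivastava~\cite{LMS} code each projection with 2 bits, using the thresholds $-w,0,w$. Their Theorem~1 gives the Fisher information of this scheme. Their Theorem~2 shows that at zero similarity the best $w$ yields $1.9218$ times the information of the 1-bit scheme~\cite{GW,Charikar}. In this paper both costs are held fixed and the code is arbitrary.

\subsection{Data Correlation and Random Projections}

Let $u_1,u_2\in\mathbb R^D$ be unit vectors with correlation $\rho=\ip{u_1}{u_2}\in[0,1)$. Multiplying them by a $D\times k$ matrix of independent $N(0,1)$ entries gives $X,Y\in\mathbb R^k$. The pairs $(X_j,Y_j)$ are independent standard bivariate normals with correlation $\rho$. As in~\cite{LMS}, estimators do not use the projection matrix.

Let $S$ be the score of $(X,Y)$ for $\rho$. It is a linear combination of $1$, $|X|^2$, $|Y|^2$ and $\ip XY$, and
\[
\Var S=\frac{k}{V_\infty},\qquad V_\infty=\frac{(1-\rho^2)^2}{1+\rho^2}.
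\]

\subsection{Coding and Fisher Information}

A \emph{$b$-bit code} $f$ has at most $2^{bk}$ labels, where $b\ge1$. It gives $x\in\mathbb R^k$ the label $m$ with probability $f_m(x)$. The vectors $X$ and $Y$ are coded separately by the same rule, with labels $M$ and $N$. After deleting labels of probability zero, the Fisher information is
\[
I_f(\rho)=\sum_{m,n}\frac{p_{mn}'(\rho)^2}{p_{mn}(\rho)},\qquad p_{mn}(\rho)=\E f_m(X)f_n(Y).
\]
The code may also depend on a finite random seed shared by all data points and the estimator. In that case $I_f$ is averaged over the seed. When a code is used on many independent blocks, $1/I_f$ is the usual normalized asymptotic variance of likelihood estimation.

Our results are expressed through $L=4^b$ and
\begin{equation}\label{eq:V}
V(\rho,s)=V_\infty+2s(1-\rho^2)+s^2 .
\end{equation}
Define $\alpha_+=\alpha_+(\rho)$ by
\begin{equation}\label{eq:plus}
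\alpha_+=\frac{q}{L-q},\qquad q=\min\Big\{2,\ \frac{1+\rho}{\sqrt{1-\rho^4}}\Big\},
\end{equation}
and let $\alpha_-=\alpha_-(\rho)$ be the positive root of
\begin{equation}\label{eq:minus}
(L-1)\alpha-1=\frac{\rho(1+\alpha)}{1+(2+\rho)\alpha+\alpha^2}.
\end{equation}
The right side is nonincreasing in $\alpha$ and increasing in $\rho$, so the root is unique and increases with $\rho$. Put
\begin{equation}\label{eq:Vpm}
V_\pm(\rho)=V\big(\rho,(1-\rho)\alpha_\pm\big)=V_\infty+(1-\rho)^2\big[2(1+\rho)\alpha_\pm+\alpha_\pm^2\big].
\end{equation}
We prove the following.
\begin{itemize}
\item Codes designed for $\rho$ reach $k/I_f(\rho)\le V_+(\rho)+o(1)$ (Theorem~\ref{thm:code}). For $b\ge3/2$, every code has $k/I_f(\rho)\ge V_-(\rho)$ (Theorem~\ref{thm:converse}).
\item Among codes that are asymptotically optimal at $\rho=0$, the best limit of $k/I_f(\rho)$ is exactly $V(\rho,1/(L-1))$ (Theorem~\ref{thm:exact}).
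\item For $b=2$ we have $V_+\le1.06\,V_-$ (Theorem~\ref{thm:gap}). Moreover, at every $\rho$, $V_+$ is smaller than the variance of the scheme in~\cite{LMS} with any $w$ (Theorem~\ref{thm:scalar}).
\end{itemize}
The optimal value at the single point $\rho=0$ follows from work of Ordentlich and Polyanskiy~\cite{OP}. Our contribution concerns correlated data. Section~\ref{sec:other} discusses earlier work.

Entropy $H$ and mutual information $\MI$ are measured in nats.

\section{Joint Coding of Random Projections}

\subsection{A Nonlinear Statistic}

Suppose first that coding acts as additive noise: $U=X+\sqrt s\,Z$ and $U'=Y+\sqrt s\,Z'$, with independent standard normal vectors $Z,Z'$. Consider
\begin{equation}\label{eq:T}
T=\ip U{U'}-\rho\big(\ip X{U-X}+\ip Y{U'-Y}\big)-\frac{\rho}{1+\rho^2}\big(|X|^2+|Y|^2\big).
\end{equation}
Each correction term involves only one data point, so it can be stored with that point's code. Corrections by marginal statistics appear in~\cite{HA,LHC}. One coordinate contributes
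\[
\Big[X_jY_j-\frac{\rho(X_j^2+Y_j^2)}{1+\rho^2}\Big]+\sqrt s\,Z_j(Y_j-\rho X_j)+\sqrt s\,Z_j'(X_j-\rho Y_j)+sZ_jZ_j'.
\]
These four terms are uncorrelated, and the first has variance $V_\infty$. Also, $\Cov(T,S)$ is the derivative of $\E T$ in $\rho$ with the coefficients in \eqref{eq:T} held fixed. Hence
\begin{equation}\label{eq:moments}
\Var T=kV(\rho,s),\qquad \Cov(T,S)=k .
\end{equation}
The estimator needs $\ip U{U'}$, but it does not need $U$ or $U'$. This is where bits can be saved.

\subsection{Storing Only What the Inner Product Needs}

Split the projections into $n$ blocks of a fixed size. A fixed channel maps each block of $X$ to a pair $(A,B)$, with $A$ in a finite set and $B$ in the prime field $\mathbb F_p$. An independent copy maps the block of $Y$ to $(A',B')$. In the next lemma, entropies refer to one block. The lemma combines the codes of K\"orner--Marton and Ahlswede--Han~\cite{KM,AH} with the simulation method of~\cite{YAG}.

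\begin{lemma}\label{lem:code}
Suppose that, with maxima over $\rho\in[\rho_0,1]$,
\begin{equation}\label{eq:rate}
R>\tfrac12\max H(A,A')+\max H(B-B'\mid A,A')-H(A,B\mid X).
\end{equation}
For large $n$ there is a code with at most $e^{nR}$ labels, whose encoder also generates sequences $(A^n,B^n)$, such that uniformly in $\rho\ge\rho_0$:
\begin{enumerate}
\item[(i)] the joint law of $X,Y$ and the four generated sequences is within $O(n^{-10})$, in total variation, of the law given by the memoryless channel;
\item[(ii)] the two labels and the seed determine $A^n$, $A'^n$ and $B^n-B'^n$, with error probability $O(n^{-10})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R_1,R_2$ slightly above the first two terms of \eqref{eq:rate}. Choose $R_1',R_2'$ slightly below $H(A|X)$ and $H(B|A,X)$, or zero if the entropy is zero, so that $R_1+R_2-R_1'-R_2'<R$. Since the two channels are independent given the data, $R_i'<R_i$.

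Let $h$ be a uniformly random function from sequences $A^n$ to $\lceil nR_1/\ln p\rceil$ symbols of $\mathbb F_p$. Let $G$ be a uniformly random matrix over $\mathbb F_p$ with $\lceil nR_2/\ln p\rceil$ rows. Call $(h(A^n),GB^n)$ the \emph{hash}. Its \emph{prefix} $z$ consists of the first $\lfloor nR_1'/\ln p\rfloor$ and $\lfloor nR_2'/\ln p\rfloor$ symbols of its two parts.

First consider the ideal experiment. The sequences come from the channel, and the two points use the same $G$ and independent $h,h'$. Let $H_*=\max H(A,A')$. By symmetry, $H(A|A')=H(A'|A)\le H_*/2$. Search for a pair matching the hashes whose empirical joint entropy is at most $H_*+\epsilon$ and whose empirical conditional entropies are at most $H_*/2+\epsilon$. At most $e^{n(H_*+2\epsilon)}$ candidates are wrong in both sequences, and each matches with probability at most $e^{-2nR_1}$. At most $e^{n(H_*/2+2\epsilon)}$ are wrong in one, and each matches with probability at most $e^{-nR_1}$. For small $\epsilon$, the error is therefore exponentially small, uniformly in $\rho$. The same count, conditional on $(A^n,A'^n)$, recovers $B^n-B'^n$ from $GB^n-GB'^n$.

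Next apply the leftover hash lemma to $A^n$ given $X$, and then to $B^n$ given $(A^n,X)$. For independent repetitions, it says that a universal hash of rate below the conditional entropy is exponentially close to uniform and independent. Thus $z$ is exponentially close to a uniform variable independent of $(X,h,G)$. We may instead draw $z$ uniformly, and then draw $(A^n,B^n)$ from its ideal conditional law given $(X,h,G,z)$, arbitrarily if that law is undefined. The two points act independently given $(X,Y,G)$, so doing this for both changes the joint law by an exponentially small amount.

The seed consists of $G$ and $n^{10}$ independent uniform pairs $(h_i,z_i)$. Each data point picks $i$ at random, draws its sequences as above, and stores $i$ and the hash \emph{without} its prefix. Two points pick the same $i$ with probability $n^{-10}$.
\end{proof}

\subsection{Fisher Information of the Joint Codes}

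\begin{theorem}\label{thm:code}
Fix a target similarity $\rho_0\in[0,1)$ and let $s_0=(1-\rho_0)\alpha_+(\rho_0)$. There is one sequence of $b$-bit codes such that
\[
\limsup_{k\to\infty}\frac{k}{I_f(\rho)}\le V(\rho,s_0)\qquad\text{for all }\rho\in[\rho_0,1).
\]
At $\rho=\rho_0$ the right side is $V_+(\rho_0)$.
\end{theorem}

\begin{proof}
Take $s=(1-\rho_0)\alpha$ with $\alpha>\alpha_+(\rho_0)$, so that $(1+1/\alpha)\,q(\rho_0)<L$. We discretize $U$ to $\hat U$ in one of two ways, according to which term attains the minimum in \eqref{eq:plus}.

\emph{Differences.} Use blocks of size one, with $A$ constant. Let $B$ be $U/\epsilon$ rounded to an integer and clipped to $[-K,K]$. Take $p>4K$ and $\hat U=\epsilon B$. We have
\[
H(B-B')\le\tfrac12\ln\!\big(2\pi e\,[\E(B-B')^2+\tfrac1{12}]\big),\qquad |B-B'|\le|U-U'|/\epsilon+1 .
\]
Without clipping, $H(B|X)\ge\frac12\ln(2\pi es/\epsilon^2)$. Let $K\to\infty$ and then $\epsilon\to0$. The right side of \eqref{eq:rate} has limit superior at most
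\[
\tfrac12\ln\frac{2(1-\rho_0+s)}s=\tfrac12\ln\big[2(1+1/\alpha)\big].
\]
The estimator obtains $\hat U-\hat U'$. Together with the two norms, this gives $\ip{\hat U}{\hat U'}$.

\emph{Angles.} Use blocks of size two, dropping one projection if $k$ is odd. In this part $U,U'$ denote single blocks. Let $A=\min\{K,\lceil|U|/\epsilon\rceil\}$, and let $B$ record which of $p$ equal sectors contains $U$. Let $\hat U$ have length $\epsilon A$ and point along the middle of that sector. Then $(A,A',B-B')$ determines $\ip{\hat U}{\hat U'}$.

By rotation invariance, $B$ is uniform and independent of $(A,A',B-B')$. The right side of \eqref{eq:rate} therefore equals
\[
\MI(A,B;X)-\tfrac12\min\MI(A;A')-\min\MI(B;B'\mid A,A').
\]
The first term is at most $\ln(1+1/s)$. The other two informations are relative entropies, which are jointly weakly lower semicontinuous. Since $[\rho_0,1]$ is compact, as the discretization is refined their minima have limits inferior at least the minima of
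\[
J_1=\MI(|U|;|U'|)\quad\text{and}\quad J_2=\MI\big(U;U'\,\big|\,|U|,|U'|\big)=\MI\big(U;U'\,\big|\,|U|\big).
\]
Lowering $\rho$ passes $U'$ through a rotation-invariant Gaussian channel. By data processing, both $J_1$ and $J_2$ are smallest at $\rho_0$.

Put $\gamma=\rho_0/(1+s)$. At $\rho_0$ we have $J_1+J_2=\MI(U;U')=-\ln(1-\gamma^2)$. The density of $(|U|,|U'|)$ relative to the product of its marginals has the Laguerre expansion with coefficients $\gamma^{2j}$, $j\ge0$; this is the radial part of Mehler's formula. Jensen's inequality gives $J_1\le\ln\sum_j\gamma^{4j}=-\ln(1-\gamma^4)$. Since $(1+1/s)(1-\gamma)=1+1/\alpha$ and $\gamma\le\rho_0$, the limiting rate per pair of projections is at most
\[
\ln\frac{(1+1/s)(1-\gamma^2)}{\sqrt{1-\gamma^4}}\le\ln\Big[\Big(1+\frac1\alpha\Big)\frac{1+\rho_0}{\sqrt{1-\rho_0^4}}\Big].
\]

\emph{The information.} In either case, arbitrarily fine discretizations use strictly fewer than $b$ bits per projection. Append $|X|^2$, $|\hat U|^2$ and $\ip X{\hat U}$, rounded to integers and clipped to $[-k^2,k^2]$. This costs $O(\log k)$ bits.

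Let $\hat T$ be \eqref{eq:T} with the memoryless outputs $\hat U,\hat U'$ in place of $U,U'$. Let $\tilde T=O(k^2)$ be the version computed from the labels. By Lemma~\ref{lem:code}, they can be coupled over the same $(X,Y)$ so that $\tilde T-\hat T=O(1)$ outside an event of probability $O(k^{-10})$. Cauchy--Schwarz gives $\E(\tilde T-\hat T)^2=O(1)$. Since $\hat T$ is a sum of independent, identically distributed blocks,
\[
I_f(\rho)\ge\frac{\Cov(\tilde T,S)^2}{\Var\tilde T}=(1+o(1))\frac{\Cov(\hat T,S)^2}{\Var\hat T}.
\]
As the discretization is refined, each block of $\hat U$ tends to that of $U$ in $L^4$. By \eqref{eq:moments}, the last ratio divided by $k$ tends to $1/V(\rho,s)$. These limits are uniform on compact subsets of $[\rho_0,1)$. A diagonal choice with $s\downarrow s_0$ finishes the proof.
\end{proof}

\section{Limits of All Coding Schemes}

Quantization errors need not behave like additive noise, and the errors of two similar points may be dependent. We show that the terms of \eqref{eq:V} nevertheless have counterparts for every code. We fix the seed and assume that some $f_m$ is nonconstant, since otherwise $I_f=0$.

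\subsection{The Effective Noise of a Code}

Run a stationary Ornstein--Uhlenbeck process from $X$, independently of $M$ given $X$, and let $P_t$ be its semigroup. Write $X_v$ for its position at time $t(v)=-\frac12\ln(1-v)$, with $X_1$ an independent standard normal vector. Then
\[
X=\sqrt{1-v}\,X_v+\sqrt v\,\xi_v,
\]
where $\xi_v$ is standard normal and independent of $X_v$. For $0<v\le1$ define
\begin{gather*}
\eta_v=\E[\xi_v\mid M,X_v],\qquad C_v=\E[\eta_v\eta_v^{\top}\mid X_v],\\
\lambda(v)=\frac{\E\tr C_v}k,\qquad \kappa(v)=\frac{\E\tr C_v^2}k,\qquad s(v)=v\Big(\frac1{\lambda(v)}-1\Big).
\end{gather*}
If $M$ were $X+\sqrt s\,Z$, then $s(v)$ would equal $s$ for all $v$. Gaussian integration by parts gives
\begin{equation}\label{eq:grad}
\nabla\ln P_{t(v)}f_M(X_v)=\sqrt{(1-v)/v}\;\eta_v\qquad(0<v<1).
\end{equation}
In particular, $s(v)<\infty$ for $v<1$.

Part (a) below is de Bruijn's identity. Part (b) refines Blachman's proof of Stam's inequality~\cite{Blachman}. Part (c) is a conditional form of the convex envelope argument of~\cite{OP}.

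\begin{lemma}\label{lem:noise}
Let $0<v_0<v\le1$.
\begin{enumerate}
\item[(a)] $\displaystyle\frac2k\MI(M;X\mid X_v)=\int_0^v\frac{dz}{z+s(z)}\le\ln L$.
\item[(b)] The function $s$ is positive and nondecreasing, and
\[
\E\Big\|\frac{C_v}v-\frac{\Id}{v+s(v_0)}\Big\|_F^2\le\frac k{v-v_0}\Big[\frac1{v+s(v_0)}-\frac1{v+s(v)}\Big].
\]
\item[(c)] If $\frac2k\MI(M;X\mid X_v)\le\ln(1+1/\alpha)$ with $0<\alpha\le1/3$, then $\kappa(v)\le(1+\alpha)^{-2}$. If equality is approached along a sequence of such codes, then $\lambda(v)\to(1+\alpha)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\MI(M;X|X_v)=H(M|X_v)-H(M|X)\le\frac k2\ln L$. The derivative of $H(M|X_v)$ in $t$ is $\sum_m\E[|\nabla P_tf_m|^2/P_tf_m]$, which equals $k(1-v)/(v+s(v))$ by \eqref{eq:grad}. Integrate, using $dt=dv/(2(1-v))$.

(b) Put $a=v-v_0$ and $a_0=v_0+s(v_0)$. Write $\sqrt v\,\xi_v=\sqrt a\,\zeta+\sqrt{v_0}\,\xi_{v_0}$, where $X_v,\zeta,\xi_{v_0}$ are independent standard normals and $\zeta$ is a function of $(X_{v_0},X_v)$. Conditioning first on $(M,X,X_v)$ gives
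\[
\frac{\E[\zeta\mid M,X_v]}{\sqrt a}=\frac{\E[\xi_{v_0}\mid M,X_v]}{\sqrt{v_0}}=\frac{\eta_v}{\sqrt v}.
\]
By the Markov property, $\xi_{v_0}$ can be replaced here by $\eta_{v_0}$, and $\E[\eta_{v_0}\mid X_{v_0},X_v]=0$. Thus $\theta=(\sqrt a\,\zeta+a_0\eta_{v_0}/\sqrt{v_0})/(a+a_0)$ satisfies
\[
\E[\theta\mid M,X_v]=\eta_v/\sqrt v,\qquad \E|\theta|^2=k/(a+a_0).
\]
For $e=\eta_v/\sqrt v-\theta$ it follows that
\[
\E|e|^2=\frac k{v+s(v_0)}-\frac k{v+s(v)},\qquad
\E[\zeta e^{\top}\mid X_v]=\sqrt a\Big(\frac{C_v}v-\frac{\Id}{v+s(v_0)}\Big).
\]
The first identity gives monotonicity. Bessel's inequality for the coordinates of $\zeta$ gives the stated bound. If $s(v)=0$, the integral in (a) would diverge.

(c) Given $X_v$, the error $\xi_v-\eta_v$ has covariance $\Id-C_v$. The Gaussian entropy bound gives $\MI(M;X|X_v)\ge-\frac12\E\ln\det(\Id-C_v)$. Write a uniformly chosen eigenvalue of $C_v$ as $1-e^{-r}$. Then $\E r\le r_0:=\ln(1+1/\alpha)$, and $\kappa(v)=\E\psi(r)$ with $\psi(r)=(1-e^{-r})^2$.

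The increasing function $\psi$ is convex on $[0,\ln2]$ and concave afterwards. Since $r_0\ge\ln4$, we have $e^{r_0}-1>2r_0$, which says that the tangent at $r_0$ is positive at $0$. This tangent therefore lies above $\psi$ on $[0,\infty)$, so $\kappa(v)\le\psi(r_0)=(1+\alpha)^{-2}$. The gap between the tangent and $\psi$ is bounded away from zero outside each neighborhood of $r_0$. Approaching equality thus forces $r\to r_0$ in probability.
\end{proof}

\subsection{The Variance Added by Coding}

We first treat one coded point and one uncoded point.

\begin{lemma}\label{lem:one}
Let $0<v<1$, let $F_m$ be bounded measurable functions, and let $c=-\frac{d}{dt}\sum_m\E[f_mP_tF_m]$ at $t=t(v)$. For every linear combination $Q$ of $1$, $|X|^2$, $\ip X{X_v}$ and $|X_v|^2$,
\[
k\,\E\big(F_M(X_v)-Q\big)^2\ge c^2\int_0^v\frac{s(z)\,dz}{(1-z)^2}.
\]
\end{lemma}

\begin{proof}
Condition $F_M(X_v)-Q$ on $M$ and the path up to $z<v$. It\^o's isometry for this martingale gives
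\[
\E(F_M(X_v)-Q)^2\ge\int_0^v\E|D_z-\ell_z|^2\,\frac{dz}{1-z},
\]
where $D_z=\nabla P_{t(v)-t(z)}F_M(X_z)$ and $\ell_z$ is a combination of $\xi_z$ and $X_z$ with deterministic scalar coefficients. By the symmetry of $P_t$ and \eqref{eq:grad},
\[
c=\sum_m\E\ip{\nabla P_{t(z)}f_m}{\nabla P_{t(v)-t(z)}F_m}=\sqrt{(1-z)/z}\;\E\ip{\eta_z}{D_z}.
\]
Let $\lambda=\lambda(z)$ and $e=\eta_z-\lambda\xi_z$. Then $\E\ip e{\ell_z}=0$ and $\E|e|^2=k\lambda(1-\lambda)$. As $D_z$ is a function of $(M,X_z)$, we also have $\E\ip e{D_z}=(1-\lambda)\E\ip{\eta_z}{D_z}$. Cauchy--Schwarz yields
\[
k\,\E|D_z-\ell_z|^2\ge c^2\,\frac z{1-z}\cdot\frac{1-\lambda}\lambda=\frac{c^2s(z)}{1-z}.\qedhere
\]
\end{proof}

To add the losses of two coded points, we condition on a point halfway between them.

\begin{lemma}\label{lem:two}
Let $0<\rho<1$, $\delta=1-\rho$ and $\mathcal E=k/I_f(\rho)-V_\infty$. Then
\begin{align}
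\mathcal E&\ge\rho^2\int_0^{1-\rho^2}\frac{s(z)\,dz}{(1-z)^2},\label{eq:end}\\
\mathcal E&\ge2\rho^2\int_0^{\delta}\frac{s(z)\,dz}{(1-z)^2}+\delta^2\Big(\frac1{\kappa(\delta)}-1\Big).\label{eq:mid}
\end{align}
\end{lemma}

\begin{proof}
Assume $I_f(\rho)>0$. Let $T(M,N)$ be the score of the labels divided by $I_f(\rho)$, so that $\Var T=1/I_f(\rho)$ and $\E[TS]=1$. Let $Q$ be the orthogonal projection of $T$ onto the span of $1,|X|^2,|Y|^2,\ip XY$. This span contains $S$, so $\E[QS]=1$ and $\Var Q\ge V_\infty/k$. With $\Delta=T-Q$ we get $\mathcal E\ge k\,\E\Delta^2$.

Realize $Y$ as $X_{1-\rho^2}$, at time $t=-\ln\rho$. The identity $\E[TS]=1$ becomes
\begin{equation}\label{eq:sens}
-\frac d{dt}\sum_{m,n}T(m,n)\,\E[f_mP_tf_n]=\rho.
\end{equation}
We have $\E[\Delta\mid M,X,Y]=F_M(Y)-Q$ with $F_m=\sum_nT(m,n)f_n$. Lemma~\ref{lem:one}, with $c=\rho$, gives \eqref{eq:end}.

Now let $W=X_\delta$, the position at time $t/2$. Given $W$, the pairs $(M,X)$ and $(N,Y)$ are independent and identically distributed. Hoeffding's decomposition writes $\Delta$ as an orthogonal sum $\Delta_0+\Delta_1+\Delta_2+\Delta_{12}$, where
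\[
\Delta_0=\E[\Delta|W],\quad\Delta_1=\E[\Delta|M,X,W]-\Delta_0,\quad\Delta_2=\E[\Delta|N,Y,W]-\Delta_0 .
\]
The term $\Delta_1$ has the form required by Lemma~\ref{lem:one}, with $v=\delta$ and
\[
F_m(w)=\sum_nT(m,n)P_{t/2}f_n(w)-\E[T\mid W=w].
\]
The subtracted function does not depend on $m$ and contributes nothing to $c$. So $c=\rho$ by \eqref{eq:sens}. The same holds for $\Delta_2$, and together they give the first term of \eqref{eq:mid}.

For $\Delta_{12}$, write $\xi,\eta,\kappa$ for $\xi_\delta,\eta_\delta,\kappa(\delta)$, and let $\xi',\eta'$ be the analogues for $(N,Y)$. Put
\[
e=\ip\eta{\eta'}-\kappa\ip\xi{\xi'}.
\]
This variable has mean zero given $(M,X,W)$, and also given $(N,Y,W)$. Hence $\E[e\Delta_{12}]=\E[e\Delta]$. Conditional independence gives $\E[\ip\xi{\xi'}\mid M,N,W]=\ip\eta{\eta'}$ and $\E\ip\eta{\eta'}^2=k\kappa$. Therefore
\[
\E[e\ip\xi{\xi'}]=0,\qquad \E e^2=k\kappa(1-\kappa),\qquad\E[eT]=(1-\kappa)\E[T\ip\eta{\eta'}].
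\]
Since $Q$ is a multiple of $\ip\xi{\xi'}$ plus a function of $(X,W)$ and a function of $(Y,W)$, we have $\E[eQ]=0$. Finally, \eqref{eq:sens} and \eqref{eq:grad} give
\[
\rho=\sum_{m,n}T(m,n)\,\E\ip{\nabla P_{t/2}f_m}{\nabla P_{t/2}f_n}=\frac\rho\delta\,\E[T\ip\eta{\eta'}].
\]
Thus $\E[e\Delta_{12}]=(1-\kappa)\delta$, and Cauchy--Schwarz gives $k\,\E\Delta_{12}^2\ge\delta^2(1-\kappa)/\kappa$.
\end{proof}

\subsection{Fisher Information of an Arbitrary Code}

\begin{theorem}\label{thm:converse}
Let $b\ge3/2$. For every $k$, every $b$-bit code and every $\rho\in[0,1)$,
\[
I_f(\rho)\le k/V_-(\rho).
\]
\end{theorem}

\begin{proof}
It suffices to treat a fixed seed. Note that $\alpha_-\le2/(L-1)<1/3$. At $\rho=0$ the score of the labels is $\ip{\E[X|M]}{\E[Y|N]}$, so $I_f(0)=k\kappa(1)$. Lemma~\ref{lem:noise}(a,c) with $\alpha=1/(L-1)$ settles this case.

Let $\rho>0$ and $\delta=1-\rho$. On an interval $J$, define the constant $\bar s>0$ by
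\[
\int_J\frac{dz}{z+s(z)}=\int_J\frac{dz}{z+\bar s}.
\]
The function $(s(z)-\bar s)/((z+s(z))(z+\bar s))$ has integral zero, and it is first nonpositive and then nonnegative. Multiplying it by the positive increasing function $(z+s(z))(z+\bar s)/(1-z)^2$ shows that
\[
\int_J\frac{s(z)\,dz}{(1-z)^2}\ge\bar s\int_J\frac{dz}{(1-z)^2}.
\]
Write $\bar s=\delta\alpha$ for $J=[0,\delta]$, and $\bar s=\delta\beta$ for $J=[\delta,1-\rho^2]$. Lemma~\ref{lem:noise}(a) gives
\begin{equation}\label{eq:budget}
\frac2k\MI(M;X|X_\delta)=\ln\Big(1+\frac1\alpha\Big),\qquad\Big(1+\frac1\alpha\Big)\Big(1+\frac\rho{1+\beta}\Big)\le L,
\end{equation}
and Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:both}
\mathcal E/\delta^2\ge\max\big\{\rho\alpha+\beta,\ \ 2\rho\alpha+1/\kappa(\delta)-1\big\}.
\end{equation}
By \eqref{eq:Vpm}, we must show that this maximum is at least $2(1+\rho)\alpha_-+\alpha_-^2$.

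If $\alpha\ge\alpha_-$, Lemma~\ref{lem:noise}(c) gives $1/\kappa(\delta)\ge(1+\alpha_-)^2$. The second entry of \eqref{eq:both} is then large enough.

Suppose $\alpha<\alpha_-$, and put $\beta_-=(2+\rho)\alpha_-+\alpha_-^2$. Equation \eqref{eq:minus} says that $(\alpha_-,\beta_-)$ gives equality in the constraint of \eqref{eq:budget}. Hence $\beta>\beta_-$ and
\[
\alpha_--\alpha\le\ln\frac{1+1/\alpha}{1+1/\alpha_-}\le\ln\frac{1+\rho/(1+\beta_-)}{1+\rho/(1+\beta)}\le\beta-\beta_- .
\]
The outer inequalities follow by differentiation, using $\alpha_-(1+\alpha_-)\le1$. Therefore $\rho\alpha+\beta\ge\rho\alpha_-+\beta_-=2(1+\rho)\alpha_-+\alpha_-^2$.
\end{proof}

\subsection{The Exact Curve for Codes Optimal at Zero Similarity}

\begin{theorem}\label{thm:exact}
Let $b\ge1$ and $s_0=1/(L-1)$. Every $b$-bit code has $I_f(0)\le k/(1+s_0)^2$. If a sequence of codes satisfies $I_f(0)/k\to(1+s_0)^{-2}$, then
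\[
\liminf\frac k{I_f(\rho)}\ge V(\rho,s_0)\qquad\text{for every }\rho\in[0,1).
\]
The codes of Theorem~\ref{thm:code} with $\rho_0=0$ satisfy $k/I_f(\rho)\to V(\rho,s_0)$ for all these $\rho$ simultaneously.
\end{theorem}

\begin{proof}
The bound at zero is Lemma~\ref{lem:noise}(c), as above. Consider first codes without a seed. The equality case of that lemma gives $s(1)\to s_0$, so $\limsup s(v)\le s_0$ for each $v$. Suppose $s(v)\le s_0-\epsilon$ along a subsequence. By monotonicity, $\int_0^1dz/(z+s(z))$ would eventually exceed $\int_0^1dz/(z+s_0)=\ln L$, contradicting Lemma~\ref{lem:noise}(a). Thus $s(v)\to s_0$ for every $v\in(0,1]$.

Let $\rho>0$. Lemma~\ref{lem:noise}(b), with $v=\delta$ and $v_0=\delta/2$, gives $\kappa(\delta)\to\delta^2/(\delta+s_0)^2$. By \eqref{eq:mid} and Fatou's lemma,
\[
\liminf\mathcal E\ge2\rho\delta s_0+(\delta+s_0)^2-\delta^2=2s_0(1-\rho^2)+s_0^2 .
\]

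With a seed, the bound at zero holds for each seed value. The hypothesis then holds in probability over the seed. The result for arbitrary seedless sequences, together with $I_f(\rho)/k\le1/V_\infty$, gives the bound after averaging. The last claim follows from Theorem~\ref{thm:code}, since $\alpha_+(0)=s_0$.
\end{proof}

Since $\kappa(1)\ge\lambda(1)^2$, the theorem covers every sequence of quantizers whose mean squared error per coordinate approaches the Shannon limit $4^{-b}$.

\section{The 2-Bit Case}

In this section $b=2$ and $L=16$. Both $\alpha_\pm$ are nondecreasing in $\rho$, and $\alpha_+\le1/7$.

\subsection{The Gap Between the Bounds}

\begin{theorem}\label{thm:gap}
For all $\rho\in[0,1)$, $V_+(\rho)\le1.06\,V_-(\rho)$.
\end{theorem}

\begin{proof}
Dividing \eqref{eq:Vpm} by $(1-\rho)^2(1+\rho)$ turns the claim into
\[
2(\alpha_+-1.06\alpha_-)+\frac{\alpha_+^2-1.06\alpha_-^2}{1+\rho}\le0.06\,\frac{1+\rho}{1+\rho^2}.
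\]
On each interval below, bound $\alpha_+$ at the right endpoint by \eqref{eq:plus}, and $\alpha_-$ at the left endpoint by substitution in \eqref{eq:minus}.
\begin{center}
\begin{tabular}{c|cccc}
$\rho$&$\alpha_+\le$&$\alpha_-\ge$&left side $\le$&right side $\ge$\\\hline
$[0,0.35]$&0.0930&0.0666&0.0488&0.0600\\
$[0.35,0.6]$&0.1201&0.0875&0.0594&0.0600\\
$[0.6,0.69]$&0.1366&0.1012&0.0636&0.0672\\
$[0.69,0.75]$&0.1429&0.1059&0.0664&0.0672\\
$[0.75,1)$&0.1429&0.1089&0.0595&0.0600
\end{tabular}
\end{center}
The inequality holds in every row.
\end{proof}

\subsection{Comparison with Threshold Schemes}

\begin{theorem}\label{thm:scalar}
Let $f$ code each projection using at most three thresholds, for example $-w,0,w$. Then $I_f(\rho)<k/V_+(\rho)$ for every $\rho\in[0,1)$.
\end{theorem}

\begin{proof}
Fisher information is additive, so take $k=1$. The least mean squared error of a four-level quantizer for $N(0,1)$ is $0.1175$ to four decimal places~\cite{Max}. Hence $C_v\le0.883$. This settles $\rho=0$, because $0.883<15/16$.

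Given $X_v$, the number $C_v$ is the variance of the cell means of $\xi_v$. Insert the thresholds one at a time. Splitting a cell into parts with masses $p_\pm$ and means $\mu_\pm$ adds $(\mu_+-\mu_-)^2/(1/p_-+1/p_+)$ to this variance. That amount only increases if the two parts are extended to half-lines. A threshold at $z$ therefore adds at most
\[
\frac{\phi(z)^2}{\Phi(z)(1-\Phi(z))}\le\frac2\pi e^{-(1-2/\pi)z^2}.
\]
Here $\phi,\Phi$ are the normal density and distribution function, and we used P\'olya's inequality $4\Phi(z)(1-\Phi(z))\ge e^{-2z^2/\pi}$. The right side has integral less than $1.872$.

For $v\le0.1$, the Lebesgue integral of $C_v$ as a function of $X_v$ is thus at most $3\cdot1.872\sqrt{v/(1-v)}\le1.872$. Subject to this and $C_v\le0.883$, its Gaussian mean is largest when it equals $0.883$ on a centered interval. So $\lambda(v)\le0.883\,(2\Phi(1.0601)-1)<0.628$. By the monotonicity of $s$,
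\[
s(v)\ge0.59\min\{v,0.1\}\qquad(0<v\le1).
\]
Also $\kappa(\delta)\le0.883\,\lambda(\delta)$, which gives
\[
1/\kappa(\delta)\ge\max\big\{1.2825,\ 1.1325\,(1+s(\delta)/\delta)\big\}.
\]
Let $\mu(\delta)=0.59\,\delta^{-2}\int_0^\delta\min\{z,0.1\}\,dz$, a nonincreasing function. Chebyshev's integral inequality and \eqref{eq:mid} give $\mathcal E/\delta^2\ge2\rho\mu+1/\kappa-1$. By \eqref{eq:Vpm}, it suffices to show
\[
2\rho(\alpha_+-\mu)<1/\kappa-(1+\alpha_+)^2 .
\]
Evaluating the monotone bounds at the endpoints gives the following table.
\begin{center}
\begin{tabular}{c|ccccc}
$\rho$&$\alpha_+\le$&$\mu\ge$&$1/\kappa\ge$&left side $\le$&right side $\ge$\\\hline
$(0,0.5]$&0.1073&0.056&1.2825&0.052&0.056\\
$[0.5,0.6]$&0.1201&0.106&1.2825&0.017&0.027\\
$[0.6,0.65]$&0.1284&0.129&1.2825&0&0.009\\
$[0.65,1)$&0.1429&0.144&1.3233&0&0.017
\end{tabular}
\end{center}
The inequality is strict in every row.
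\end{proof}

\subsection{The Choice of $\rho_0$}

Following~\cite{LMS}, we measure a code by the ratio of its Fisher information to that of the 1-bit scheme on the same projections. The latter is $k/[(1-\rho^2)\vartheta(\pi-\vartheta)]$, with $\vartheta=\arccos\rho$. Our formulas give these rounded ratios as $k\to\infty$.
\begin{center}
\begin{tabular}{l|cccc}
$\rho$&0&0.5&0.9&0.99\\\hline
Codes with $\rho_0=0$ (Theorem~\ref{thm:exact})&2.169&2.97&4.64&1.16\\
Codes with $\rho_0=\rho$ (Theorem~\ref{thm:code})&2.169&3.08&9.01&32.6\\
Upper bound for all codes (Theorem~\ref{thm:converse})&2.169&3.14&9.41&33.9
\end{tabular}
\end{center}
The last two rows grow like $(1-\rho)^{-1/2}$. By Theorem~\ref{thm:exact}, the drop in the first row is unavoidable for codes optimal at $\rho=0$. For re-ranking, it is natural to take $\rho_0$ to be the lowest similarity expected among the candidates. Theorem~\ref{thm:code} gives no guarantee below $\rho_0$.

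\section{Other Coding Schemes and Earlier Bounds}\label{sec:other}

\subsection{Scalar and Vector Quantization}

Li, Mitzenmacher and Slawski~\cite{LMSl} extend the likelihood analysis of~\cite{LMS} to $b$-bit scalar quantizers, and study the trade-off between $b$ and $k$.

Ordentlich and Polyanskiy~\cite{OP} determine the least error in the inner product of two \emph{independent} Gaussian vectors that are compressed separately. For $b\ge1$ it is $2\cdot4^{-b}-16^{-b}$ per coordinate. At $\rho=0$ the score is this inner product, so their result corresponds to the value $I_f(0)/k=(1-4^{-b})^2$ and to the ratio $2.169$ above. For arbitrary vectors, one of their lattice schemes has normalized error at most $2s+s^2$ asymptotically, with $s=1/(4^b-1)$. The corresponding term in Theorem~\ref{thm:code} is $2s(1-\rho^2)+s^2$, with $s$ of order $1-\rho_0$.

\subsection{Distributed Estimation}

Estimation from separately compressed samples goes back to Zhang and Berger~\cite{ZB} and, for finite alphabets, Han and Amari~\cite{HA}. With only one Gaussian vector compressed, the Zhang--Berger variance is $1+\rho^2+(1-\rho^2)/(4^b-1)$; see~\cite{HS}. Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} prove the local lower bound $(1-|\rho|)^2/(2B\ln2)$ for $B$ communicated bits and unlimited samples. At the rates considered here, it lies below the unquantized variance $V_\infty/k$. Chen, Watanabe and Yu~\cite{CWY} find the optimal Fisher information when two binary vectors are each reduced to a single bit. We know of no earlier converse that accounts for the losses of both Gaussian encoders at $\rho>0$.

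The difference construction in Theorem~\ref{thm:code} has the rate of the lattice scheme of Krithivasan and Pradhan~\cite{KP}, and its idea is theirs. Malak~\cite{Malak} uses K\"orner--Marton codes for inner products over finite fields. The angle construction applies the same principle to rotations, and it needs fewer bits than the difference construction for targets below about $0.71$.

\section{Conclusion}

With $k$ projections and $2k$ bits per data point, the best asymptotic Fisher information is now determined within a factor $1.06$ at every nonnegative similarity. It exceeds that of every 2-bit threshold scheme. For codes that are optimal at zero similarity, the best curve is determined exactly.

Two questions remain. The bounds $V_-$ and $V_+$ do not coincide for $\rho>0$. Also, our codes use large random tables and exhaustive search, so they show what the bits can achieve but do not give a fast algorithm. It would be useful to know how much of the gain survives with short, efficiently decodable blocks.

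\end{document}
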